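# Exact Contraction Range and Performance Bound of the Soft Mellowmax Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Mellowmax (SM2) is a smooth replacement for the max operator in Q-learning, with two parameters $\alpha$ and $\omega$. Its known contraction theorem requires $\alpha\le\omega/(e^{c\omega}-1)$, where $c=2R_{max}/(1-\gamma)$, so $\alpha$ must be exponentially small in the horizon. Its known performance bound is not tight. In this paper we make both results exact. We prove that SM2 iteration converges in every finite MDP with value range $c$ if and only if $c\le c^*(\alpha,\omega)$, where $c^*$ is given by one scalar differential equation. In particular, $\alpha\le 1/(2c)$ always suffices. For a given discount factor we obtain a closed-form condition on $\alpha$ that is asymptotically exact as $\gamma\to1$. The proofs use a metric whose scale depends on the Q-value itself. Furthermore, we compute the exact worst-case error of SM2 for every reward range, number of actions and action gap. We also show that oscillation can cost the greedy policy a full factor of the horizon, and that asynchronous Q-learning converges within the new range.

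## 1 Introduction

Value-based reinforcement learning repeatedly summarizes the action values of a state by one number. The usual summary is the maximum, which tends to overestimate when the values are noisy. A smooth summary reduces this bias, but it raises two questions: whether the iteration still converges, and how far its output is from optimal.

Non-expansion in the supremum norm is the standard answer to the first question (Littman and Szepesvári 1996). The Boltzmann softmax lacks this property and can have several fixed points, which led Asadi and Littman (2017) to propose Mellowmax. Later work on the Boltzmann operator bounds the limiting error without proving convergence at a fixed temperature. Song, Parr, and Carin (2019) and Pan et al. (2020) do so for value iteration, and Lee and Na (arXiv:2404.14442) do so for Q-learning.

Gan, Zhang, and Tan (2021) introduced SM2, which replaces the uniform weights of Mellowmax by softmax weights. They proved a contraction theorem and a performance bound, and we know of no later improvement of either. The contraction theorem covers very few positive values of $\alpha$. For $\gamma=0.99$, $R_{max}=1$ and $\omega=5$, it needs $\alpha\le5/(e^{1000}-1)$. The performance bound stops improving once $\alpha\ge\omega$, although SM2 tends to the maximum as $\alpha\to\infty$.

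In this paper we replace the sufficient condition by a necessary and sufficient one, and the upper bound by the exact worst case. The supremum norm does not suffice for the first task. We instead measure a small change $dq$ of a Q-value $q$ by $|dq|/w(q)$, for a concave weight $w$. We construct the optimal weight, and we show that an MDP with two fixed points exists whenever no weight does.

Several of our tools have precedents. Weighted supremum norms are classical in dynamic programming, with weights that depend on the state and not on the value (Bertsekas and Tsitsiklis 1996). Proving contraction after a nonlinear change of coordinates is familiar from control (Lohmiller and Slotine 1998) and from correlation decay (Li, Lu, and Yin 2013). Our converse uses an extremal concave function in the manner of Burkholder (1984). After exponentiation SM2 is a Gini mean, and we use its standard representation as a deviation mean (Daróczy 1972).

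As a second contribution, we show why convergence matters. If the iteration converges, its greedy policy obeys the same bound as its values. Otherwise the loss of that policy can be larger by a factor of $1/(1-\gamma)$.

Section 2 gives the background, and Section 3 states the main results. Section 4 treats Q-learning, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $n$ actions, $0<\gamma<1$ and $|R|\le R_{max}$. The optimal values are $Q^*$ and $V^*$, and $\|\cdot\|$ is the supremum norm.

### 2.1 The Soft Mellowmax Bellman Operator

Let $\omega>0$ and $\beta=\alpha+\omega$. The SM2 operator and its Bellman operator are

$$sm(\mathbf x)=\frac1\omega\log\frac{\sum_i e^{\beta x_i}}{\sum_i e^{\alpha x_i}},\qquad \mathcal T_{sm}Q(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\,sm\,Q(s',\cdot).$$

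We write $Q^k=\mathcal T_{sm}^kQ^0$. Mellowmax is the case $\alpha=0$.

The value $sm(\mathbf x)$ lies between the smallest and largest entries, and $sm$ commutes with adding a constant. We may therefore shift the rewards into $[0,(1-\gamma)c]$, where $c=2R_{max}/(1-\gamma)>0$. Let $\mathcal M(\gamma,c)$ be the class of all such MDPs, with any numbers of states and actions. The cube $\mathcal Q=[0,c]^{\mathcal S\times\mathcal A}$ is invariant under $\mathcal T_{sm}$.

For $-\omega\le\alpha\le0$, the partial derivatives of $sm$ are nonnegative and sum to one, so $\mathcal T_{sm}$ is a $\gamma$-contraction. The reflection $Q\mapsto c-Q$, $R\mapsto(1-\gamma)c-R$ turns $\alpha$ into $-\alpha-\omega$. Hence the convergence question only needs to be settled for $\alpha>0$. In that case we put

$$\tau=\frac1\omega\log\frac\beta\alpha .$$

### 2.2 Known Guarantees

For $\alpha>0$, the condition in Theorem 3.1 of Gan, Zhang, and Tan (2021) is equivalent to $c\le\tau$. Their conclusion is that $\mathcal T_{sm}$ is a $\gamma$-contraction of $\mathcal Q$ in the supremum norm. Their Theorem 3.2 states that

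$$\limsup_{k\to\infty}\|Q^*-Q^k\|\le\frac{\gamma}{\omega(1-\gamma)}\cdot\begin{cases}\log\frac{1+n}2,&\alpha\ge\omega,\\ \log\frac{\omega n+\alpha}{\alpha+\omega},&0\le\alpha<\omega.\end{cases}\tag{1}$$

## 3 Exact Guarantees for Soft Mellowmax

In this section we first define the critical value range, and then give the contraction and performance results.

### 3.1 The Critical Value Range

Let $\alpha>0$, and define

$$h(t)=e^{-\alpha t}-e^{-\beta t},\qquad g(t)=-\frac{h'(t)}{h(t)}=\alpha-\frac{\omega}{e^{\omega t}-1},$$

$$F(v,z)=\max_{0\le x\le v-\tau}g(v-x)\,\big(h(x)+z\big)\qquad(v\ge\tau).$$

Let $y$ solve

$$y'(v)=-F(v,y(v)),\qquad y(\tau)=h(\tau).\tag{2}$$

Lemma A.1 shows that $y$ decreases to zero at a finite point $v_0$, and that it is steepest on $[\tau,v_0]$ at a unique point $v_1$. The *critical value range* is the point where this steepest tangent meets the axis:

$$c^*=c^*(\alpha,\omega)=v_1+\frac{y(v_1)}{|y'(v_1)|}.$$

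For a positive continuous function $w$ on $[0,c]$, we equip $\mathcal Q$ with the metric

$$d_w(Q_1,Q_2)=\max_{s,a}\Big|\int_{Q_1(s,a)}^{Q_2(s,a)}\frac{du}{w(u)}\Big|.$$

We call an MDP *stable* if $Q^k$ converges to the same fixed point $\bar Q$ from every real initial function $Q^0$. We say that SM2 *fails* on a class if the class contains both an MDP with two fixed points and an MDP on which $Q^k$ does not converge for some $Q^0\in\mathcal Q$.

### 3.2 Contraction

**Theorem 3.1 (Contraction).** *Let $\alpha,\omega>0$.*

*(I) If $c\le c^*$, then for every $\gamma$, every MDP in $\mathcal M(\gamma,c)$ is stable, and $\mathcal T_{sm}$ is a contraction of $\mathcal Q$ in some metric $d_w$. If $c<c^*$ and $Q^0\in\mathcal Q$, then*

$$\|Q^k-\bar Q\|\le\frac{\kappa^k}{1-c/c^*}\,\|Q^0-\bar Q\|,\qquad\kappa=\frac{\gamma}{1-2R_{max}/c^*}<1 .$$

*(II) If $c>c^*$, then SM2 fails on $\mathcal M(\gamma,c)$ for all $\gamma$ sufficiently close to $1$. If $c>4c^*$, the counterexamples need only two actions.*

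*(III) The critical range satisfies*

$$\tau+\frac1{2\alpha}\le c^*\le\frac72\,\tau+\frac1{2\alpha}.$$

See Appendices A.1 to A.3 for the proof.

This theorem strictly enlarges the condition $c\le\tau$ for every $\alpha$ and $\omega$, and the new condition cannot be enlarged further. The ratio $c^*/\tau$ tends to infinity as $\omega/\alpha\to\infty$. The following example shows that the change of metric is needed.

**Example 3.1.** Let $c>\tau$ and $\mathbf x=(0,c,\dots,c)$. For large $n$ we have $sm(\mathbf x)>\tau$. Eq. (4) below then gives $\partial_1sm(\mathbf x)<0$, so $\sum_i|\partial_ism(\mathbf x)|>1$. Thus, even with one state, $\mathcal T_{sm}$ is not a $\gamma$-contraction in the supremum norm.

Theorem 3.1 treats all discount factors at once. When $\gamma$ is given, the relevant quantity has a closed form:

$$\alpha_0=\frac{(1-\gamma)\,\omega}{2\gamma\,\big(1-e^{-2\omega R_{max}/\gamma}\big)}.$$

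**Theorem 3.2.** *Let $\alpha,\omega>0$.*

*(I) If $\alpha<\alpha_0$, then every MDP in $\mathcal M(\gamma,c)$ is stable. Moreover, $\mathcal T_{sm}$ contracts $\mathcal Q$ by the factor $\gamma+(1-\gamma)\alpha/\alpha_0$ in a metric $d_w$ with $w$ affine.*

*(II) If $\alpha>8\alpha_0/\gamma$, then SM2 fails on $\mathcal M(\gamma,c)$.*

*(III) Fix $\omega$, $R_{max}$ and $\delta>0$. For all $\gamma$ sufficiently close to $1$ and all $\alpha\ge(1+\delta)\alpha_0$, SM2 fails on $\mathcal M(\gamma,c)$.*

See Appendix A.4 for the proof.

The admissible size of $\alpha$ is therefore linear in $1-\gamma$, with an exact leading constant, and not exponentially small in $1/(1-\gamma)$. In the numerical case of the Introduction, $\alpha_0\approx0.025$. In the same case, part (II) rules out a worst-case convergence guarantee for $\alpha\ge0.21$. Larger values are used in practice, so we next give a bound that does not assume convergence.

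### 3.3 Performance Bound

Let $n\ge2$, $\alpha\ge0$ and $0\le\Delta\le c$. An MDP has *gap* $\Delta$ if each state satisfies one of two conditions:

- all its actions have the same reward and transition law; or
- it has an action $a^*$ with $Q^*(s,a)\le Q^*(s,a^*)-\Delta$ for all $a\ne a^*$.

Every MDP has gap $0$. Define

$$G(t)=\frac1\omega\log\frac{1+(n-1)e^{-\alpha t}}{1+(n-1)e^{-\beta t}},\qquad M(e)=\max_{(\Delta-e)_+\le t\le c-e}G(t).$$

Let $E$ be the largest $e\in[0,c]$ with $(1-\gamma)e\le\gamma M(e)$, and let $\xi=\sup_{t\ge0}G(t)$.

**Theorem 3.3 (Performance Bound).** *For every MDP in $\mathcal M(\gamma,c)$ with $n$ actions and gap $\Delta$, and every $Q^0$,*

$$\limsup_{k\to\infty}\|Q^*-Q^k\|\le E .$$

*Equality holds at a fixed point of a two-state MDP of this class.*

**Corollary 3.1.** *Let $E_0=\dfrac{\gamma\log n}{(\alpha+\omega)(1-\gamma)}$. Then*

$$E\le\frac{\gamma\xi}{1-\gamma}\le E_0,\qquad E\le\frac{\gamma(n-1)}{\omega(1-\gamma)}\,e^{-\alpha(\Delta-E_0)} .$$

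*For $\alpha>0$, already $E_0$ is strictly smaller than the bound (1).*

See Appendix A.5 for the proofs.

Unlike (1), these bounds vanish as $\alpha\to\infty$, and they do so exponentially when $\Delta>0$. Gan, Zhang, and Tan (2021) regarded an exponential rate as an advantage of the Boltzmann operator over SM2. The corollary shows that SM2 has such a rate whenever the gap is positive.

SM2 is also the average of the Boltzmann operators with inverse temperatures in $[\alpha,\beta]$. Averaging the estimate of Pan et al. (2020) therefore gives $\xi\le\tau\log n$. Our estimate $\xi\le(\log n)/\beta$ is smaller, because $1/\beta<\tau$.

### 3.4 The Greedy Policy

Let $\pi_k$ be a deterministic greedy policy for $Q^k$, and put $\mathcal L=\limsup_k\|V^*-V^{\pi_k}\|$.

**Theorem 3.4.** *Assume the setting of Theorem 3.3.*

*(I) If $Q^k$ converges, then $\mathcal L\le E$. In all cases $\mathcal L\le E/(1-\gamma)$.*

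*(II) Fix $\alpha>0$, $\omega$ and $n$. As $\gamma\to1$, there are four-state MDPs, with $R_{max}=O(1/(1-\gamma))$, and initial functions for which*

$$\mathcal L\ge(1-o(1))\,\frac{\gamma\xi}{(1-\gamma)^2}.$$

See Appendix A.6 for the proof.

The upper bounds follow from Theorem 3.3 by standard arguments. The extra horizon factor is known for approximate value iteration with adversarial errors (Bertsekas and Tsitsiklis 1996; Scherrer and Lesner 2012). Part (II) shows that exact SM2 iteration can produce such errors by itself.

## 4 Soft Mellowmax for Asynchronous Q-Learning

In this section we consider the sampled update

$$Q_{k+1}(s,a)=(1-\eta_k(s,a))\,Q_k(s,a)+\eta_k(s,a)\big[R(s,a)+\gamma\,sm\,Q_k(s_k',\cdot)\big].$$

The step size $\eta_k(s,a)\in[0,1]$ is determined by the past, and it is zero for pairs that are not updated. Given the past, the next state $s_k'$ of an updated pair has law $P(\cdot|s,a)$.

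**Theorem 4.1.** *Let $Q_0\in\mathcal Q$, and suppose that $c\le c^*$ or $0<\alpha<\alpha_0$. Suppose also that, almost surely and for every $(s,a)$, we have $\sum_k\eta_k(s,a)=\infty$ and $\sum_k\eta_k(s,a)^2\le C$ for a constant $C$. Then $Q_k\to\bar Q$ almost surely.*

See Appendix A.7 for the proof.

## 5 Conclusion and Future Work

We determined the exact value range on which SM2 is stable in all finite MDPs, its asymptotically exact parameter range for long horizons, and its exact worst-case error.

Our results are tabular. For one fixed discount factor, Theorem 3.2 locates the stability threshold only within a factor of $8/\gamma$. The exact threshold for a fixed number of actions also remains open, as does the extension to factored multi-agent value functions.

## Appendix

### A.1 The Optimal Weight

In A.1 to A.4 we assume $\alpha>0$. The function $h$ increases on $[0,\tau]$ and decreases afterwards. Also $h''(t)$ has the sign of $t-2\tau$. The function $g$ is strictly increasing and strictly concave, with $g(\tau)=0$ and $g<\alpha$. Direct calculation gives

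$$g'-g^2=-\frac{h''}{h},\qquad \frac1{g(2\tau)}=\frac1\alpha+\frac1\beta,\qquad\frac1\beta<\tau.\tag{3}$$

Put $\phi(u)=e^{\beta u}-e^{\alpha u}=-h(-u)$. The value $v=sm(\mathbf x)$ is characterized by $\sum_i\phi(x_i-v)=0$. Implicit differentiation gives

$$\partial_ism(\mathbf x)=\frac{\phi'(x_i-v)}{Z},\qquad Z=\sum_j\phi'(x_j-v)=\omega\sum_je^{\beta(x_j-v)}>0 .\tag{4}$$

These derivatives sum to one, and $\phi'(u)<0$ exactly when $u<-\tau$.

**Lemma A.1.** *Eq. (2) has a unique solution, which decreases to zero at a finite point $v_0$. There is $v_1\in(\tau,v_0]$ such that $m=-y'$ strictly increases on $[\tau,v_1]$ and strictly decreases on $[v_1,v_0]$.*

*Proof.* The function $F$ is continuous and nonnegative. In $z$ it is nondecreasing and $\alpha$-Lipschitz. Hence there is a unique global solution. For $z\ge0$, we have $F(v,z)>0$ if $v>\tau$, and $F(v,z)\ge g(2\tau)h(\tau)$ if $v\ge3\tau$. So $v_0$ is finite.

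Let $v>\tau$ and $z>0$. Both factors of $g(v-x)(h(x)+z)$ decrease in $x$ for $x\ge\tau$. On $[0,\min(\tau,v-\tau)]$ both are nonnegative and concave, so their product is strictly log-concave where it is positive. The maximizer is therefore unique. It is smaller than $v-\tau$, where the product vanishes. It is also smaller than $\tau$, where the derivative is negative if that point is feasible.

For $v\in(\tau,v_0)$ and $z=y(v)$, call the maximizer $x(v)$ and put $t=v-x(v)$. The envelope theorem and (3) give

$$m'(v)=g'(t)\big(h(x(v))+y\big)-g(t)\,m=-\frac{h''(t)}{h(t)}\big(h(x(v))+y\big).$$

Thus $m'(v)$ has the sign of $2\tau-t$. This sign is positive for $v<2\tau$ and negative for $v\ge3\tau$.

For $2\tau<v<3\tau$, it is the sign of the derivative of the product at $x_0=v-2\tau$. Since $g'(2\tau)=g(2\tau)^2$, this is the sign of

$$J(v)=h'(x_0)-g(2\tau)\big(h(x_0)+y(v)\big).$$

At a zero of $J$, the point $x_0$ is the maximizer, so $m(v)=h'(x_0)$. Consequently

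$$J'(v)=h''(x_0)-g(2\tau)\big(h'(x_0)-m(v)\big)=h''(x_0)<0 .$$

So $J$ has at most one zero, and it passes from positive to negative there. Hence $m'$ changes sign at most once, from positive to negative. ∎

Define $w_*$ on $[0,c^*]$ to be $h$ on $[0,\tau]$, to be $y$ on $[\tau,v_1]$, and to be the tangent of $y$ at $v_1$ on $[v_1,c^*]$. Since $h'(\tau)=0=m(\tau)$, the function $w_*$ is $C^1$ and concave. It vanishes at both endpoints and has maximum $h(\tau)$.

The steepest tangent lies below $y$ on $[v_1,v_0]$, so $c^*\le v_0$. As $F$ is nondecreasing in $z$, we obtain

$$-w_*'(v)\ge F(v,w_*(v))\qquad(\tau\le v\le c^*).\tag{5}$$

Taking $x=0$ in $F$ shows that $w_*/h$ is nonincreasing. Therefore $w_*\le h$ on $[0,c^*]$.

**Lemma A.2.** *For every $n$ and every $\mathbf x\in[0,c^*]^n$, the function $w=w_*$ satisfies*

$$\sum_i|\partial_ism(\mathbf x)|\,w(x_i)\le w(sm(\mathbf x)).\tag{6}$$

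*The inequality is strict unless all entries of $\mathbf x$ are equal.*

*Proof.* If all entries are equal, then (6) is an equality. Otherwise $v=sm(\mathbf x)$ lies in $(0,c^*)$ and some entry exceeds $v$. We claim that for $x\in[0,c^*]$ and $u=x-v$,

$$|\phi'(u)|\,w(x)\le\phi'(u)\,w(v)+\phi(u)\,w'(v),\tag{7}$$

with strict inequality if $u>0$. Summing (7) over the entries cancels the last term, and dividing by $Z$ proves the lemma. There are three cases.

*Case 1: $v\le\tau$.* Here $u\ge-\tau$, so $\phi'(u)\ge0$. Expanding the right side of (7) gives

$$\phi'(u)h(v)+\phi(u)h'(v)=\omega\big(e^{\beta u-\alpha v}-e^{\alpha u-\beta v}\big)=\omega e^{(\alpha+\beta)u}h(x).$$

The function $e^{-(\alpha+\beta)u}\phi'(u)=\beta e^{-\alpha u}-\alpha e^{-\beta u}$ has derivative $-\alpha\beta h(u)$. Its strict maximum is therefore $\omega$, at $u=0$. Together with $w(x)\le h(x)$, this proves the claim.

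*Case 2: $v>\tau$ and $u\ge-\tau$.* Here $\phi'(u)\ge0$ and $w'(v)<0$. The function $\phi(u)/u=\int_\alpha^\beta e^{bu}\,db$ has positive derivative, so $u\phi'(u)>\phi(u)$ for $u\ne0$. By concavity,

$$\phi'(u)w(x)\le\phi'(u)w(v)+u\phi'(u)w'(v)\le\phi'(u)w(v)+\phi(u)w'(v).$$

The last step is strict for $u\neq0$.

*Case 3: $u=-t<-\tau$.* Here $\phi(u)=-h(t)$ and $\phi'(u)=-g(t)h(t)$. So (7) reads $g(t)(w(x)+w(v))\le-w'(v)$. This follows from (5) and $w\le h$. ∎

### A.2 Contraction of SM2

**Lemma A.3.** *Let $w$ be continuous, concave and positive on $[0,c]$, and let $\kappa<1$. Suppose that for all $\mathbf x\in[0,c]^n$ and $r\in[0,(1-\gamma)c]$,*

$$\gamma\sum_i|\partial_ism(\mathbf x)|\,w(x_i)\le\kappa\,w\big(r+\gamma\,sm(\mathbf x)\big).\tag{8}$$

*Then every MDP in $\mathcal M(\gamma,c)$ with $n$ actions is stable, and $\mathcal T_{sm}$ is a $\kappa$-contraction of $(\mathcal Q,d_w)$. Moreover, (6) on $[0,c]^n$ implies (8) with*

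$$\kappa=\frac{\gamma}{\gamma+(1-\gamma)\min w/\max w}.$$

*Proof.* Extend $w$ continuously by constants outside $[0,c]$. Apply the change of coordinates $q\mapsto\int_0^qdu/w(u)$ to each entry of $Q$. It maps cubes to cubes and turns $d_w$ into the supremum distance. In these coordinates, row $(s,a)$ of the Jacobian of $\mathcal T_{sm}$ has absolute sum

$$\frac{\gamma\sum_{s'}P(s'|s,a)\sum_i|\partial_ism\,Q(s',\cdot)|\;w(Q(s',a_i))}{w(\mathcal T_{sm}Q(s,a))}.$$

On $\mathcal Q$ this is at most $\kappa$, by (8) and Jensen's inequality. The mean value inequality now gives the contraction.

Let $\mathcal Q_\epsilon=[-\epsilon,c+\epsilon]^{\mathcal S\times\mathcal A}$. For every $\epsilon>0$, the operator $\mathcal T_{sm}$ maps $\mathcal Q_\epsilon$ into $\mathcal Q_{\gamma\epsilon}$, so every orbit enters $\mathcal Q_\epsilon$. For small $\epsilon$, continuity keeps the row sums below a constant less than one on $\mathcal Q_\epsilon$. Banach's theorem then gives stability.

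The last statement follows from the concavity bound $w(r+\gamma v)\ge\gamma w(v)+(1-\gamma)\min w$. ∎

*Proof of Theorem 3.1 (I).* Suppose that $\lambda=c/c^*<1$, and put $w(x)=w_*(x+(1-\lambda)\tau)$. The argument of $w_*$ ranges over $(1-\lambda)\tau+\lambda[0,c^*]$. Concavity therefore gives

$$(1-\lambda)h(\tau)\le w\le h(\tau).$$

Since $sm$ commutes with shifts, $w$ satisfies (6). Lemma A.3 applies with $\kappa=\gamma/(1-(1-\gamma)\lambda)$, which is the stated factor. Comparing $d_w$ with the supremum distance costs a factor of at most $1/(1-\lambda)$.

Now suppose that $c=c^*$. Fix $n$ and take $w=w_*+\epsilon$. If $\max\mathbf x-\min\mathbf x\le\tau$, the derivatives (4) are nonnegative and sum to one, so $w$ satisfies (6) at $\mathbf x$. On the compact set where $\max\mathbf x-\min\mathbf x\ge\tau$, Lemma A.2 is strict, so (6) persists for small $\epsilon>0$. Lemma A.3 applies again. ∎

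*Proof of Theorem 3.1 (III).* On $[\tau,v_0]$ we have $m\le2\alpha h(\tau)$. The function $w_*$ falls from $h(\tau)$ to $0$ on $[\tau,c^*]$, so $c^*-\tau\ge1/(2\alpha)$.

For the upper bound we may assume $c^*>3\tau$. Taking $v=3\tau$ and $x=\tau$ in (5) gives $-w_*'(3\tau)\ge2g(2\tau)w_*(3\tau)$. Concavity and (3) yield

$$c^*\le3\tau+\frac1{2g(2\tau)}\le\frac72\tau+\frac1{2\alpha}.\qquad∎$$

### A.3 Failure Beyond the Critical Range

We build MDPs from formulas in two variables $z_1,z_2\in[0,c]$, which we call *circuits*. Fix $\gamma\in(0,1]$. A circuit of depth $0$ is a finite convex combination of $z_1$, $z_2$ and constants in $[0,c]$. A circuit of depth $d+1$ is a finite convex combination of such constants and of *gates*

$$sm(r_1+\gamma f_1,\dots,r_j+\gamma f_j),$$

where $j\ge1$, each $f_i$ has depth $d$, and $r_i\in[0,(1-\gamma)c]$.

At a base point $b\in(0,c)$, the *level* of a circuit $f$ is $f(b,b)$. Its *gain* is $(\partial_1f-\partial_2f)(b,b)$.

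**Lemma A.4.** *Suppose that a circuit of depth $d\ge1$ has level $b$ and gain $\Gamma>1$.*

*(I) If $\gamma<1$, then SM2 fails on $\mathcal M(\gamma,c)$.*

*(II) If $\gamma=1$, then SM2 fails on $\mathcal M(\gamma',c)$ whenever $\Gamma^{-1/d}<\gamma'<1$.*

*The number of actions can be any common multiple of the gate sizes.*

*Proof.* (I) Let $z^\pm=(b\pm\epsilon,b\mp\epsilon)$, and set

$$\theta=\frac{2\epsilon}{f(z^+)-f(z^-)},\qquad\nu=\frac{b+\epsilon-\theta f(z^+)}{1-\theta}.$$

As $\epsilon\to0$, we have $\theta\to1/\Gamma$ and $\nu\to b$. Fix $\epsilon>0$ so small that $\theta\in(0,1)$ and $\nu,b\pm\epsilon\in(0,c)$. Then the circuit $\tilde f=\theta f+(1-\theta)\nu$ satisfies $\tilde f(z^\pm)=b\pm\epsilon$.

Take the two formulas $\tilde f(z_1,z_2)$ and $\tilde f(z_2,z_1)$, and read each subformula as a distribution over states:

- A constant $u$ is an absorbing state with reward $(1-\gamma)u$.
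- A convex combination is a mixture.
- A gate is a state whose $i$th action pays $r_i$ and draws the next state from $f_i$.
- The variables $z_1,z_2$ stand for distributions $P_1,P_2$.

Repeating all actions of a state equally often does not change $sm$, so all states can be given the same number of actions. The two full formulas define distributions on top-level gates and absorbing states. Choosing these as $P_1,P_2$, in either order, completes an MDP in $\mathcal M(\gamma,c)$.

Let $Q^\pm\in\mathcal Q$ assign to each action the value that the formulas compute from the input $z^\pm$. In the original order, $Q^+$ and $Q^-$ are fixed points. They are distinct, because their state values have means $b+\epsilon$ and $b-\epsilon$ under $P_1$.

In the reversed order, start from $Q^+$. Let $z^k$ be the pair of means of $sm\,Q^k$ under $P_1$ and $P_2$. Absorbing states keep their values, and every path from a variable to the output crosses exactly $d$ gates. Hence

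$$z^{k+d}=\big(\tilde f(z_2^k,z_1^k),\ \tilde f(z_1^k,z_2^k)\big).$$

Since $z^0=z^-$, the sequence $z^0,z^d,z^{2d},\dots$ alternates between $z^-$ and $z^+$.

(II) Working up from depth $0$, replace each gate argument $f_i$ by $(1-\gamma')f_i(b,b)+\gamma'f_i$. This gives a circuit with discount $\gamma'$. All levels are unchanged, and the gain becomes $\gamma'^{\,d}\Gamma>1$. Now apply (I). ∎

We also need gates whose arguments take two values. For $\sigma>0$ define

$$\ell(\sigma)=\frac{\phi'(\sigma)}{\phi(\sigma)}=\alpha+\frac\omega{1-e^{-\omega\sigma}}.$$

Then $\beta<\ell(\sigma)\le\beta+1/\sigma$, and $\sigma\ell(\sigma)\to1$ as $\sigma\to0$.

Let $t>0$. Suppose that a fraction $q$ of the entries equal $v+\sigma$ and the rest equal $v-t$, where $q\phi(\sigma)=(1-q)h(t)$. Then $sm=v$. By (4), the derivatives of the two groups sum to

$$\frac{\ell(\sigma)}{\ell(\sigma)-g(t)}\qquad\text{and}\qquad\frac{-g(t)}{\ell(\sigma)-g(t)},\tag{9}$$

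respectively. Such a vector exists whenever $q$ is rational. For fixed $t$, this holds for a dense set of $\sigma$, because $q$ is continuous and strictly monotone in $\sigma$.

*Proof of Theorem 3.1 (II).* Let $c>c^*$ and $b=c/2$, and consider circuits with $\gamma=1$. A gate with one argument is the identity, so any circuit can be padded to a greater depth. These circuits are therefore closed under convex combinations and gates. Exchanging $z_1$ and $z_2$ preserves the level and reverses the sign of the gain. Define

$$w(v)=\sup\{\text{gain of }f:\ f\text{ has level }v\},\qquad0\le v\le c .$$

This function is nonnegative and concave, and $w(b)\ge1$. By Lemma A.4 (II), it suffices to prove $w(b)>1$.

Suppose instead that $w(b)=1$. Then concavity makes $w$ finite on $[0,c]$, and positive and locally Lipschitz on $(0,c)$. Feeding nearly optimal circuits with suitable signs into one gate shows that $w$ satisfies (6) on $[0,c]^n$ for every $n$.

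Let $0\le x<v<c$ and $t=v-x$. For a dense set of $\sigma\in(0,c-v)$, Eqs. (6) and (9) give

$$\ell(\sigma)\big(w(v)-w(v+\sigma)\big)\ge g(t)w(v)+|g(t)|w(x).$$

Letting $\sigma\to0$, we obtain for the right derivative

$$-w_+'(v)\ge g(v-x)\,w(v)+|g(v-x)|\,w(x).\tag{10}$$

This inequality is homogeneous in $w$, so we may rescale to have $w(\tau)=h(\tau)$.

Taking $x=0$ in (10) shows that $w/h$ is nonincreasing on $(0,c)$. Hence $w\ge h$ on $[0,\tau]$. The maximum defining $F$ is attained at some $x\le\tau$, so (10) yields

$$-w_+'(v)\ge F(v,w(v))\qquad(\tau\le v<c).$$

Wherever $w>y$, it follows that $(w-y)_+'\le F(v,y)-F(v,w)\le0$. Since $w(\tau)=y(\tau)$ and $v_1\le c^*<c$, we conclude that $0<w(v_1)\le y(v_1)$.

The ratio $F(v_1,z)/z$ is nonincreasing in $z>0$. Therefore

$$\frac{-w_+'(v_1)}{w(v_1)}\ge\frac{F(v_1,y(v_1))}{y(v_1)}=\frac1{c^*-v_1}.$$

Concavity now gives $w(c^*)\le0$. This contradicts the positivity of $w$ on $(0,c)$.

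Finally, let $c>4c^*$ and take $b=t=2\tau$. Choose $\sigma$ with $\phi(\sigma)=h(t)$, so that $q=1/2$. Since $\omega\sigma\le\phi(\sigma)\le h(\tau)\le\omega/\beta$, we have $\sigma\le1/\beta$ and $\sigma\ell(\sigma)\le2$. Part (III) and (3) give $c-b>2/g(2\tau)>\sigma$.

With $1-p=\sigma/(c-b)$, the two-argument gate $sm(pz_1+(1-p)c,\,0)$ has level $b$. By (9), its gain exceeds one exactly when $(c-b)g(2\tau)>\sigma\ell(\sigma)$, and this inequality holds. Lemma A.4 (II) completes the proof. ∎

### A.4 A Given Discount Factor

**Lemma A.5.** *Let $v=sm(\mathbf x)$, and define*

$$N=\sum_i\max\{0,-\partial_ism(\mathbf x)\},\qquad D=\sum_i\partial_ism(\mathbf x)\,(x_i-v).$$

*Then $N\le\frac\alpha\omega\big(1-e^{-\omega D}\big)$.*

*Proof.* Put $p_i=e^{\alpha x_i}/\sum_je^{\alpha x_j}$, $\zeta_i=e^{\omega(x_i-v)}$ and $\mu_i=\min\{1,\beta\zeta_i/\alpha\}$. Then

$$\sum_ip_i\zeta_i=1,\qquad\partial_ism=p_i\,\frac{\beta\zeta_i-\alpha}\omega,\qquad N=\frac\alpha\omega\Big(1-\sum_ip_i\mu_i\Big).$$

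For each $i$ we have

$$\frac{\beta\zeta_i-\alpha}\omega\log\zeta_i\ge\zeta_i\log\frac{\zeta_i}{\mu_i}.$$

Indeed, if $\mu_i=1$, the difference of the two sides is $\frac\alpha\omega(\zeta_i-1)\log\zeta_i\ge0$. If $\mu_i<1$, the left side is positive and the right side is $\zeta_i\log(\alpha/\beta)<0$.

Sum with weights $p_i$, and apply Jensen's inequality with weights $p_i\zeta_i$. This gives $\omega D\ge-\log\sum_ip_i\mu_i$, which is the claim. ∎

*Proof of Theorem 3.2.* Write $\rho=2R_{max}=(1-\gamma)c$.

(I) Put $D_0=\rho/\gamma$, $B=e^{\omega D_0}/(2\alpha)$ and $w(x)=B-x$. Since $\alpha<\alpha_0$,

$$B>\frac{\gamma(e^{\omega D_0}-1)}{(1-\gamma)\omega}\ge c .$$

So $0<w\le B$ on $[0,c]$. For $\mathbf x\in[0,c]^n$, Lemma A.5 gives

$$\sum_i|\partial_ism|\,w(x_i)\le B-v-D+2BN\le B-v+\Big[\frac{2\alpha B}\omega\big(1-e^{-\omega D}\big)-D\Big].$$

The bracket is concave in $D$ and is largest at $D=D_0$. Using the definition of $\alpha_0$, we get for all $r\in[0,\rho]$

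$$\gamma\sum_i|\partial_ism|\,w(x_i)\le\gamma(B-v)+(1-\gamma)\frac\alpha{\alpha_0}B-\rho\le w(r+\gamma v)-(1-\gamma)\Big(1-\frac\alpha{\alpha_0}\Big)B .$$

Since $w\le B$, Eq. (8) holds with $\kappa=\gamma+(1-\gamma)\alpha/\alpha_0$. Lemma A.3 applies.

For (II) and (III), choose

$$0<b<c,\qquad(1-\gamma)b\le t\le b,\qquad0<\sigma\le(1-\gamma)(c-b).$$

Consider a gate whose high arguments are $\sigma+(1-\gamma)b+\gamma z_1$ and whose low arguments are $(1-t/b)z_2$, in the proportions used in (9). The constraints make this a circuit with discount $\gamma$ and level $b$. Its gain is

$$\frac{\gamma\ell(\sigma)+(1-t/b)g(t)}{\ell(\sigma)-g(t)}.$$

The gain exceeds one exactly when

$$(2-t/b)\,g(t)>(1-\gamma)\,\ell(\sigma).\tag{11}$$

This inequality is strict, and the values of $\sigma$ with rational $q$ are dense. By Lemma A.4 (I), it therefore suffices to check (11) at $\sigma=(1-\gamma)(c-b)$.

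(II) Take $t=b=c/2$. Then $g(t)\ge\alpha-2/c$ and $(1-\gamma)\ell(\sigma)\le(1-\gamma)\beta+2/c$. So (11) holds if $\gamma\alpha>(1-\gamma)\omega+4/c$. The inequality $u/(1-e^{-u})\ge1+u/2$, at $u=\omega\rho/\gamma$, gives

$$\alpha_0\ge\frac1{2c}+\frac{(1-\gamma)\omega}{4\gamma}.$$

Hence $\gamma\alpha>8\alpha_0$ is enough.

(III) Take $b=(1-\gamma)^{-1/2}$ and $t=(1-\gamma)^{-1/4}$, which satisfy the constraints for $\gamma$ near $1$. Then $\sigma\to\rho$, and (11) becomes

$$(1+\gamma-t/b)\,\alpha>\frac{(2-t/b)\,\omega}{e^{\omega t}-1}+\frac{(1-\gamma)\,\omega}{1-e^{-\omega\sigma}}.$$

The left side is $(2-o(1))\alpha$ and the right side is $(2+o(1))\alpha_0$. Neither error term depends on $\alpha$, so the claim follows. ∎

### A.5 Performance Bound

**Lemma A.6.** *For every $\mathbf x$, we have $x_1-sm(\mathbf x)\le\max_{i\ge2}G(x_1-x_i)$, with equality if $x_2=\dots=x_n$. Moreover, $G(t)\le0$ for $t\le0$, while $G(t)\ge0$ and $G'(t)\le1$ for $t\ge0$.*

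*Proof.* With $t_i=x_1-x_i$,

$$e^{\omega(x_1-sm(\mathbf x))}=\frac{\sum_{i\ge2}\big(1+(n-1)e^{-\alpha t_i}\big)}{\sum_{i\ge2}\big(1+(n-1)e^{-\beta t_i}\big)}.$$

A ratio of sums of positive terms is at most the largest ratio of corresponding terms. This proves the first statement, and the signs of $G$ are immediate.

Put $q_b=(n-1)e^{-bt}/(1+(n-1)e^{-bt})$. For $t\ge0$ we have $q_\beta\le q_\alpha$, so $G'=(\beta q_\beta-\alpha q_\alpha)/\omega\le q_\beta\le1$. ∎

*Proof of Theorem 3.3.* We first show that $e+M(e)$ is nondecreasing. Let $e'\le e$, and let $t$ be feasible for $M(e')$. Then $\tilde t=\min\{t,c-e\}$ is feasible for $M(e)$, and $0\le t-\tilde t\le e-e'$. Since $G'\le1$, we get $e'+G(t)\le e+G(\tilde t)$, as required.

(1) *Upper bound.* The orbit $(Q^k)$ is bounded, so its set $\Omega$ of limit points is compact and satisfies $\mathcal T_{sm}\Omega=\Omega$. Since $\min\le sm\le\max$, every $Q\in\Omega$ satisfies $0\le Q\le Q^*$. Put

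$$e=\limsup_k\|Q^*-Q^k\|=\max_{Q\in\Omega}\|Q^*-Q\|\in[0,c].$$

Fix $Q\in\Omega$ and a state $s$. If all actions at $s$ coincide, then $Q(s,\cdot)$ is constant, so $V^*(s)-sm\,Q(s,\cdot)\le e$.

Otherwise, let $e'=V^*(s)-Q(s,a^*)\in[0,e]$. For $a\ne a^*$, the difference $Q(s,a^*)-Q(s,a)$ lies in $[\Delta-e',c-e']$. Lemma A.6 gives

$$V^*(s)-sm\,Q(s,\cdot)\le e'+M(e')\le e+M(e).$$

Hence $\|Q^*-\mathcal T_{sm}Q\|\le\gamma(e+M(e))$ for every $Q\in\Omega$. As $\mathcal T_{sm}\Omega=\Omega$, we obtain $(1-\gamma)e\le\gamma M(e)$. Therefore $e\le E$.

(2) *Equality.* The function $M$ is continuous and $M(c)=0$, so $(1-\gamma)E=\gamma M(E)$. Let $t$ attain $M(E)$, and put $u=c-E-t\in[0,c-\Delta]$.

Take an absorbing state with reward $(1-\gamma)u$, and a second state $s$. At $s$, action $a_1$ pays $(1-\gamma)c$ and returns to $s$. Every other action pays $(1-\gamma)u$ and moves to the absorbing state. Then $Q^*(s,\cdot)=(c,u,\dots,u)$, so the MDP has gap $\Delta$.

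Set $Q(s,a_1)=c-E$ and all other entries equal to $u$. This is a fixed point, because

$$(1-\gamma)c+\gamma\big(c-E-G(t)\big)=c-E .$$

Its distance from $Q^*$ is $E$. ∎

*Proof of Corollary 3.1.* The first inequality follows from $M\le\xi$. If $\max\mathbf x=0$, Hölder's inequality gives

$$\sum_ie^{\alpha x_i}\le n^{\omega/\beta}\Big(\sum_ie^{\beta x_i}\Big)^{\alpha/\beta}\le n^{\omega/\beta}\sum_ie^{\beta x_i}.$$

Hence $\xi\le(\log n)/\beta$.

Next, $G(t)\le(n-1)e^{-\alpha t}/\omega$, and the maximum defining $M(E)$ is taken over $t\ge\Delta-E\ge\Delta-E_0$. This gives the exponential bound.

Finally, strict concavity of the logarithm gives $\log\frac{\omega n+\alpha}{\beta}>\frac\omega\beta\log n$ for $\alpha>0$. For $\alpha\ge\omega$, it also gives $\log\frac{1+n}2>\frac12\log n\ge\frac\omega\beta\log n$. ∎

### A.6 The Greedy Policy

*Proof of Theorem 3.4.* (I) Suppose that $Q^k\to\bar Q$. For large $k$, the policy $\pi=\pi_k$ is also greedy for $\bar Q$. Let $\mathcal T^\pi$ be its evaluation operator. Then $\bar Q=\mathcal T_{sm}\bar Q\le\mathcal T^\pi\bar Q$, and iterating gives $\bar Q\le Q^\pi$. Thus

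$$V^\pi(s)\ge\max_a\bar Q(s,a)\ge V^*(s)-E .$$

In general, the proof of Theorem 3.3 gives $Q^*-E-o(1)\le Q^k\le Q^*+o(1)$. So $Q^*(s,\pi_k(s))\ge V^*(s)-E-o(1)$ at every state. Summing these one-step losses with discounting gives $\mathcal L\le E/(1-\gamma)$.

(II) For $\alpha>0$, the function $G$ attains $\xi>0$ at some $t_*>0$. Put $e=\gamma\xi/(1-\gamma)$, $u=e+t_*$ and $r=e-1-\xi$, and take $\gamma$ so close to $1$ that $r>0$. We use nonpositive rewards, which a shift makes nonnegative. The MDP has an absorbing state with reward $0$ and three further states:

- At $s_1$ and $s_2$, action $a_1$ pays $0$ and moves to the other of these two states. The remaining actions pay $-u$ and move to the absorbing state.
- At $s_3$, action $a_1$ pays $0$ and moves to $s_2$. The remaining actions pay $-r$ and stay at $s_3$.

Clearly $V^*=0$. Initialize the absorbing state at $0$, and the actions leading to it from $s_1,s_2$ at $-u$. Then $q_i^k=Q^k(s_i,a_1)$ satisfies

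$$(q_1^{k+1},q_2^{k+1})=(\psi(q_2^k),\psi(q_1^k)),\qquad\psi(q)=\gamma\big(q-G(q+u)\big).$$

We have $\psi(-e)=-e$ and $\psi(0)\le0$. For $\gamma$ near $1$ we also have $\psi(-1)\ge-1$, because

$$G(u-1)\le\frac{n-1}\omega\,e^{-\alpha(u-1)}=o(1-\gamma).$$

So $\psi$ has a fixed point $\bar q\in[-1,0]$. Start from $(q_1^0,q_2^0)=(\bar q,-e)$. The two values are then exchanged at every step, and $q_3^k=q_1^k$ for $k\ge1$.

Let $k\ge3$ be odd. Then $q_3^k=-e$ and $q_3^{k-1}=\bar q$. By Lemma A.6, $sm\,Q^{k-1}(s_3,\cdot)\ge\bar q-\xi$. So every $a\ne a_1$ satisfies

$$Q^k(s_3,a)\ge-r+\gamma(\bar q-\xi)>-e .$$

The greedy policy therefore stays at $s_3$ forever. Its loss there is $r/(1-\gamma)=(1-o(1))\gamma\xi/(1-\gamma)^2$. ∎

### A.7 Convergence of Q-Learning

*Proof of Theorem 4.1.* We adapt the shrinking-box argument of Tsitsiklis (1994). By Theorem 3.1 or 3.2, $\mathcal T_{sm}$ is a $\kappa$-contraction of $(\mathcal Q,d_w)$ for some $w$ and some $\kappa<1$.

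The iterates remain in $\mathcal Q$. In each coordinate,

$$Q_{k+1}=(1-\eta_k)Q_k+\eta_k(\mathcal T_{sm}Q_k+\varepsilon_k),$$

where $\varepsilon_k$ is a bounded martingale difference. Define $Y_0=0$ and $Y_{k+1}=(1-\eta_k)Y_k+\eta_k\varepsilon_k$. Lemma 1 of Tsitsiklis (1994) states that $Y_k\to0$ almost surely, under our step-size conditions, for noise with conditional mean zero and bounded conditional variance.

Fix a sample path on which this convergence and the step-size conditions hold. Put $\delta_\infty=\limsup_kd_w(Q_k,\bar Q)$, and let $\delta>\delta_\infty$. For all large $k$, the function $\mathcal T_{sm}Q_k$ lies in the closed $d_w$-ball of radius $\kappa\delta$ around $\bar Q$. This ball is a product of intervals.

The sequence $X_k=Q_k-Y_k$ satisfies $X_{k+1}=(1-\eta_k)X_k+\eta_k\mathcal T_{sm}Q_k$. For large $k$, the distance from each coordinate of $X_k$ to its interval is thus multiplied by at most $1-\eta_k$ at each step. Since $\sum_k\eta_k=\infty$, these distances tend to zero.

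It follows that $\delta_\infty\le\kappa\delta$ for every $\delta>\delta_\infty$. Hence $\delta_\infty=0$. ∎
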